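\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\ET}{\bar{\mathcal E}_T}

\begin{document}

\title{A Short Convergence Proof for SplitCom via a Norm on Training Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split federated fine-tuning lets edge devices adapt a large language model, but requires them to upload large activations. SplitCom saves most of these uploads by reusing cached activations, and Li \textit{et al.} bound the effect of this reuse on convergence. We give a short, self-contained proof of their theorem. The proof regards a whole training run as one vector in an inner product space. There, the square root of the time-averaged reuse error is a norm and averaging over clients is an orthogonal projection, so the four terms of the bound come from expanding a single square. The assumptions and the range of learning rates are unchanged. The dependence on the aggregation interval $M$ improves from $M-1$ to $\sqrt{M(M-1)/2}$.
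\end{abstract}

\section{Introduction}
When private data sit on devices too small to train a language model, split federated learning (SFL)~\cite{splitfed} keeps the first layers on each device and moves the rest to a server. Activations must then cross the network at every step. SplitCom, due to Li \textit{et al.}~\cite{splitcom}, exploits the fact that these activations change slowly under low-rank adaptation (LoRA)~\cite{lora}: a client skips an upload when the server already holds a similar copy. Theorem~1 of~\cite{splitcom} bounds the mean squared gradient norm of this method in terms of a time-averaged reuse error bound $\ET$.

However, the usual step-by-step analysis of local stochastic gradient descent (SGD)~\cite{stich,yu} fits this theorem awkwardly. First, the reuse error varies with time, and the client drift at one step depends on the errors of several earlier steps. Per-step estimates therefore contain sums of square roots of different errors, and a second layer of inequalities is needed to turn them into $\sqrt{\ET}$. Second, the reuse error depends on the current mini-batch, so it is neither zero-mean noise nor a bias determined by the past.

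We avoid both complications by summing over the run first and measuring every quantity in one root-mean-square norm over steps, clients, and randomness. The reuse error then enters as $\sqrt{\ET}$ from the start, and the second layer is not needed. We also leave the reuse perturbation whole. Its correlation with the sampling noise is a single inner product, which gives the last term of the bound. This paper contributes the following.
\begin{itemize}
\item We prove Theorem~1 of~\cite{splitcom} directly from its assumptions. The proof (Appendix~\ref{app:main}) calls on no lemma of~\cite{splitcom} and no other convergence result. Its tools are the quadratic upper bound for smooth functions, orthogonality, and the triangle and Cauchy--Schwarz inequalities.
\item The same argument gives a smaller drift coefficient for $M\ge3$, and it applies to arbitrary gradient perturbations, including those caused by gradient caching.
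\end{itemize}

Sec.~\ref{sec:related} discusses earlier analyses and Sec.~\ref{sec:design} recalls the algorithm. Sec.~\ref{sec:analysis} states the theorem, Sec.~\ref{sec:ext} treats other variants, and Sec.~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Related Work}
\label{sec:related}
\textbf{Local SGD.} Stich~\cite{stich} and Yu \textit{et al.}~\cite{yu} follow the average of the client models and bound the drift by unrolling the updates since the last aggregation. We use both ideas, as well as the completion of the square in~\cite{yu}. Summing the drift over each communication round is also standard; see, e.g., Wang \textit{et al.}~\cite{fednova}. The drift lemma of~\cite{yu} treats each step and each client separately, and it needs a uniform second-moment bound on the applied gradients. A bound on the average reuse error does not supply one.

\textbf{Convergence of SFL.} AdaptSFL~\cite{adaptsfl} carries this analysis over to split models with per-layer constants. The closest work to ours is~\cite{splitcom} itself, whose proof passes through a perturbation lemma and a drift lemma and occupies three appendices. The model, the form of the bound, and the constants that convert activation error into gradient error are all due to that paper.\footnote{We had access to the main text of~\cite{splitcom} but not to its appendices. Our comparisons of individual proof steps therefore refer to the arguments of~\cite{yu,biased}, and some of our elementary estimates may also occur in those appendices.} The later analysis of SplitLite~\cite{splitlite}, which concerns a different compressor, likewise proceeds through cache-error and drift lemmas.

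\textbf{Biased SGD.} Ajalloeian and Stich~\cite{biased} prove a descent lemma for gradients corrupted by a deterministic bias and zero-mean noise, and our descent computation is a variant of theirs. To reach the SplitCom bound by their argument, one would split the reuse perturbation into its conditional mean and its fluctuation, and recombine the two afterwards. Our proof needs no such splitting.

\textbf{Norms on trajectories.} Bounding one whole sequence by the norm of another is familiar from small-gain arguments, such as that of Nedi\'c \textit{et al.}~\cite{diging} in decentralized optimization. Our norm can also be read as the $L^2$ norm at a random client and a random step, in the spirit of Ghadimi and Lan~\cite{gl}. The ingredients of our proof are thus known, and the contribution is the short route through them.

\section{Design of SplitCom}
\label{sec:design}
\subsection{Overview}
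We recall the setting analyzed in~\cite{splitcom}. There are $N$ clients with a common cut layer. The trainable parameters are the adapters $\R=[\R_c;\R_s]$, divided into a client part and a server part. The objective is
\[
f(\R)=\frac1N\sum_{i=1}^N f_i(\R),\qquad
f_i(\R)=\E_{\xi\sim\mathcal D_i}F_i(\R;\xi),
\]
where $F_i(\R;\xi)$ is the mean loss on a mini-batch $\xi$ of $B$ samples, and $f\ge f_{\inf}>-\infty$. Throughout, a bar on a client-indexed quantity denotes its average over the clients.

All clients start from the same fixed point $\bar\R^0$. At step $k$, client $i$ has parameters $\R_i^{k-1}=[\R_{c,i}^{k-1};\R_s^{k-1}]$ and draws a mini-batch $\xi_i^k$. Given everything that precedes step $k$, these mini-batches are independent and $\xi_i^k\sim\mathcal D_i$.\footnote{Independence across clients belongs to the standard sampling model~\cite{yu}. It is implicit in~\cite{splitcom}, where the factor $1/N$ in the noise term requires it.} The exact gradient is $g_i^k=\nabla F_i(\R_i^{k-1};\xi_i^k)$, and activation reuse changes it to $g_i^k+\delta_i^k$. The updates are
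\begin{equation}
\label{eq:update}
\begin{aligned}
\R_{c,i}^k&=\R_{c,i}^{k-1}-\eta\,(g_{c,i}^k+\delta_{c,i}^k),\\
\R_s^k&=\R_s^{k-1}-\eta\,(\bar g_s^k+\bar\delta_s^k).
\end{aligned}
\end{equation}
If $k$ is a multiple of the aggregation interval $M\ge1$, each $\R_{c,i}^k$ is then replaced by $\bar\R_c^k$. This leaves the average unchanged, so for every $k$,
\begin{equation}
\label{eq:average}
\bar\R^k=\bar\R^{k-1}-\eta\,(\bar g^k+\bar\delta^k).
\end{equation}

\subsection{Similarity-aware Activation Reuse}
For each sample, the client computes the cut-layer activation $a$. If a cached activation exists, the client also computes a score $s$, the cosine between random projections of the two. The upload is skipped only if $s$ is at least the current threshold $\theta$, which may be chosen adaptively. Let $\hat a$ be the activation that the server uses. It is the cached copy if the upload is skipped, and $a$ otherwise.

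Fix a sample and the current parameters. From an input activation $a$, the server computes its adapter gradient $S(a)$ and an activation gradient $Z(a)$. From an activation gradient $z$, the client computes its adapter gradient $J(z)$ by backpropagation. Put $\Phi(a)=[J(Z(a));S(a)]$. Indexing the samples of $\xi_i^k$ by $j$, we have
\begin{equation}
\label{eq:delta}
\delta_i^k=\frac1B\sum_{j=1}^B
\bigl[\Phi_{ij}^k(\hat a_{ij}^k)-\Phi_{ij}^k(a_{ij}^k)\bigr].
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}
We keep the three assumptions of~\cite{splitcom}. Their per-layer constants occur only through the sums $\sigma^2=\sum_{p=1}^{L}\sigma_p^2$ over all layers and $G^2=\sum_{p=1}^{L_c}G_p^2$ over the client-side layers. We omit the superscript that records the cut layer.

\begin{assumption}[Smoothness]
\label{ass:smooth}
Every $f_i$ has an $L_f$-Lipschitz gradient.
\end{assumption}

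\begin{assumption}[Bounded variance and second moment]
\label{ass:noise}
For all $i$ and $\R$, a mini-batch $\xi\sim\mathcal D_i$ satisfies $\E\nabla F_i(\R;\xi)=\nabla f_i(\R)$ and
\begin{align*}
\E\|\nabla F_i(\R;\xi)-\nabla f_i(\R)\|^2&\le\sigma^2,\\
\E\|\nabla_{\R_c}F_i(\R;\xi)\|^2&\le G^2.
\end{align*}
\end{assumption}

\begin{assumption}[Lipschitz regularity]
\label{ass:lip}
For every sample at every step, the maps $S$, $Z$, and $J$ have Lipschitz constants $L_a$, $H_a$, and $L_G$, respectively. Activations and activation gradients carry the Frobenius norm.\footnote{We state the assumption per sample, in agreement with the normalization by $B$ in~\cite[Eqs.~(8)--(10)]{splitcom}.}
\end{assumption}

Write
\begin{gather*}
C=L_GH_a,\qquad \Gamma=\sqrt{L_a^2+C^2},\\
\Delta=f(\bar\R^0)-f_{\inf},\qquad \kappa=\sqrt{M(M-1)/2}.
\end{gather*}
A \emph{reuse error bound} is any sequence of real numbers $\mathcal E_k$ with
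\begin{equation}
\label{eq:error}
\frac1{NB}\sum_{i=1}^N\sum_{j=1}^B
\E\|\hat a_{ij}^k-a_{ij}^k\|_F^2\le\mathcal E_k,
\end{equation}
and we set $\ET=\frac1T\sum_{k=1}^T\mathcal E_k$. Li \textit{et al.} state their theorem for one particular such bound~\cite[Eq.~(8)]{splitcom}. We prove it for all of them, including the smallest, which is the left side of~\eqref{eq:error}. The next lemma reads an explicit bound off the reuse rule. It is not used in the proof of the theorem.

\begin{lemma}[Explicit reuse error bound]
\label{lem:gate}
Suppose that an upload is skipped and that its score exceeds the true cosine of $a$ and $\hat a$ by at most $\rho$. Then
\begin{multline}
\label{eq:gate}
\|\hat a-a\|_F^2\le(\|\hat a\|_F-\|a\|_F)^2\\
+2\|\hat a\|_F\|a\|_F\,(1-\theta+\rho).
\end{multline}
Hence~\eqref{eq:error} holds when $NB\,\mathcal E_k$ is the expected sum of the right side of~\eqref{eq:gate} over the uploads skipped at step $k$.
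\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:gate}.
\end{proof}

\begin{theorem}[Convergence of SplitCom]
\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:lip}, for every reuse error bound, every $\eta\in(0,1/L_f]$, and every $T\ge1$,
\begin{equation}
\label{eq:main}
\begin{aligned}
&\frac1T\sum_{k=1}^T\E\|\nabla f(\bar\R^{k-1})\|^2
\le\frac{2\Delta}{\eta T}+\frac{L_f\eta\,\sigma^2}{N}\\
&\qquad+\Bigl[L_f\eta\,\kappa\Bigl(G+C\sqrt{\ET}\Bigr)
+\Gamma\sqrt{\ET}\Bigr]^2\\
&\qquad+2L_f\eta\,\Gamma\sqrt{\frac{\ET\,\sigma^2}{N}}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

Theorem~1 of~\cite{splitcom} is~\eqref{eq:main} with $M-1$ in place of $\kappa$. It follows because
\[
(M-1)^2-\kappa^2=\tfrac12(M-1)(M-2)\ge0
\]
for every integer $M\ge1$.

\textbf{Insights.} The averaged model moves along the true gradient plus three errors, caused by drift, reuse, and sampling. The bracket in~\eqref{eq:main} is the triangle inequality for the first two. The sampling error is orthogonal to the true gradient and to the drift error. It therefore contributes only its own square and its inner product with the reuse error, which are the second and fourth terms. With no reuse and all parameters on the clients, the proof also recovers~\cite[Theorem~1]{yu}, with $M(M-1)/2$ in place of $4M^2$.

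\section{Extensions to Other SplitCom Variants}
\label{sec:ext}
\subsection{Extension to Arbitrary Perturbations}
Let $\|x\|_*^2=\frac1{TN}\sum_{k,i}\E\|x_i^k\|^2$. Only Step~1 of Appendix~\ref{app:main} uses the origin of $\delta$. The other two steps show that, under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, any method of the form~\eqref{eq:update} with $0<\eta\le1/L_f$ and $\|\delta\|_*<\infty$ satisfies
\begin{equation}
\label{eq:general}
\begin{aligned}
&\frac1T\sum_{k=1}^T\E\|\nabla f(\bar\R^{k-1})\|^2
\le\frac{2\Delta}{\eta T}+\frac{L_f\eta\,\sigma^2}{N}\\
&\quad+\bigl[L_f\eta\,\kappa\,(G+\|\delta_c\|_*)+\|\delta\|_*\bigr]^2
+\frac{2L_f\eta\,\sigma}{\sqrt N}\|\delta\|_*.
\end{aligned}
\end{equation}

At this level of generality the last term cannot be dropped. Take $N=M=\eta=L_f=1$ and $f(x)=x^2/2$, where $x$ is a server-side scalar and $x^0=0$. Let $g^k=x^{k-1}+n^k$ with independent, equally likely values $n^k=\pm\sigma$, and let $\delta^k=cn^k$ with $c>0$. Then $x^k=-(1+c)n^k$. The left side of~\eqref{eq:general} is $(1-1/T)(1+c)^2\sigma^2$ and the right side is $(1+c)^2\sigma^2$.

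\subsection{Extension to Bidirectional Compression}
In the bidirectional variant of~\cite{splitcom}, the client backpropagates a possibly cached gradient $\hat z$ instead of $Z(\hat a)$. Let $\zeta^2$ be the average of $\E\|\hat z-Z(\hat a)\|_F^2$ over the $TNB$ samples processed. Assumption~\ref{ass:lip} gives
\[
\|J(\hat z)-J(Z(a))\|\le L_G\|\hat z-Z(\hat a)\|_F+C\|\hat a-a\|_F.
\]
Hence~\eqref{eq:general} applies with $\|\delta_c\|_*\le L_G\zeta+C\sqrt{\ET}$ and $\|\delta\|_*^2\le\|\delta_c\|_*^2+L_a^2\ET$.

\section{Conclusion}
\label{sec:conclusion}
The SplitCom bound concerns averages over a whole run, and it has a short proof in the norm that those averages define. The proof keeps the original hypotheses, improves the drift coefficient, and uses the caching mechanism only through the mean-square size of its error. For another compressor, it is enough to estimate $\|\delta_c\|_*$ and $\|\delta\|_*$ in~\eqref{eq:general}.

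\appendices
\section{Proof of Lemma~\ref{lem:gate}}
\label{app:gate}
By the law of cosines,
\begin{multline*}
\|\hat a-a\|_F^2=(\|\hat a\|_F-\|a\|_F)^2\\
+2\|\hat a\|_F\|a\|_F\bigl(1-\cos(a,\hat a)\bigr),
\end{multline*}
where the last term is zero if $a$ or $\hat a$ is zero. A skipped upload has $\cos(a,\hat a)\ge s-\rho\ge\theta-\rho$, which gives~\eqref{eq:gate}. Every other sample has $\hat a=a$ and contributes nothing to~\eqref{eq:error}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
For arrays of random vectors indexed by steps and clients, define
\[
\langle x,y\rangle_*=\frac1{TN}\sum_{k=1}^T\sum_{i=1}^N
\E\langle x_i^k,y_i^k\rangle,\qquad
\|x\|_*^2=\langle x,x\rangle_*.
\]
A sequence with no client index is regarded as an array that is constant in $i$. Since $\sum_i(x_i^k-\bar x^k)=0$, the arrays $\bar x$ and $x-\bar x$ are orthogonal. Thus
\begin{equation}
\label{eq:proj}
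\|\bar x\|_*\le\|x\|_*,\qquad \|x-\bar x\|_*\le\|x\|_*.
\end{equation}
Define the true gradient, the drift error, and the sampling error by
\begin{align*}
u^k&=\nabla f(\bar\R^{k-1}),\\
b_i^k&=\nabla f_i(\R_i^{k-1})-\nabla f_i(\bar\R^{k-1}),\\
n_i^k&=g_i^k-\nabla f_i(\R_i^{k-1}).
\end{align*}
Then $\bar g=u+\bar b+\bar n$, and the left side of~\eqref{eq:main} is $\|u\|_*^2$. Put $\lambda=L_f\eta\le1$.

\textbf{Step 1 (reuse).} By Assumption~\ref{ass:lip}, each $\Phi$ is $\Gamma$-Lipschitz and its client block $J\circ Z$ is $C$-Lipschitz. The squared norm of the mean in~\eqref{eq:delta} is at most the mean of the squared norms, so~\eqref{eq:error} gives
\begin{equation}
\label{eq:reuse}
\|\delta\|_*\le\Gamma\sqrt{\ET},\qquad
\|\delta_c\|_*\le C\sqrt{\ET}.
\end{equation}
In particular $\delta$ is square integrable, as is $n$ by Assumption~\ref{ass:noise}. Each $\nabla f_i$ is Lipschitz, so induction on $k$ shows that the iterates, and hence all arrays below, are square integrable too.

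\textbf{Step 2 (drift).} Let $y=g_c+\delta_c$. Partition the steps into rounds $I=\{m+1,\dots,\min(m+M,T)\}$, where $m$ runs over the multiples of $M$ with $0\le m<T$. Take $k=m+r+1\in I$, so that $0\le r\le M-1$. The clients agree after step $m$, share the server block, and are not aggregated in steps $m+1,\dots,m+r$. Assumption~\ref{ass:smooth}, \eqref{eq:update}, and Cauchy--Schwarz therefore give
\[
\|b_i^k\|^2
\le\lambda^2\Bigl\|\sum_{q=m+1}^{m+r}(y_i^q-\bar y^q)\Bigr\|^2
\le\lambda^2r\sum_{q\in I}\|y_i^q-\bar y^q\|^2.
\]
The values of $r$ in one round add up to at most $\kappa^2$. Summing over $k$ and $i$ and taking expectations yields $\|b\|_*\le\lambda\kappa\|y-\bar y\|_*$. Assumption~\ref{ass:noise} gives $\|g_c\|_*\le G$, so by~\eqref{eq:proj},
\begin{equation}
\label{eq:drift}
\|b\|_*\le\lambda\kappa\|y\|_*\le\lambda\kappa\,(G+\|\delta_c\|_*).
\end{equation}

\textbf{Step 3 (descent).} Given everything that precedes step $k$, the vectors $u^k$ and $\bar b^k$ are fixed, while $n_1^k,\dots,n_N^k$ are independent with mean zero and second moments at most $\sigma^2$. Hence
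\begin{equation}
\label{eq:noise}
\langle u,\bar n\rangle_*=\langle\bar b,\bar n\rangle_*=0,\qquad
\|\bar n\|_*^2\le\sigma^2/N.
\end{equation}
Let $v=u+\bar b+\bar\delta$, so that~\eqref{eq:average} reads $\bar\R^k=\bar\R^{k-1}-\eta(v^k+\bar n^k)$. Since $\nabla f$ is $L_f$-Lipschitz,
\[
f(\bar\R^{k-1})-f(\bar\R^k)
\ge\eta\langle u^k,v^k+\bar n^k\rangle
-\tfrac{\eta\lambda}{2}\|v^k+\bar n^k\|^2.
\]
The left sides add up to at most $\Delta$. Sum over $k$, take expectations, and use first~\eqref{eq:noise} and then $\lambda\le1$:
\begin{align*}
\frac{2\Delta}{\eta T}
&\ge2\langle u,v+\bar n\rangle_*-\lambda\|v+\bar n\|_*^2\\
&=2\langle u,v\rangle_*-\lambda\|v\|_*^2
-2\lambda\langle\bar\delta,\bar n\rangle_*-\lambda\|\bar n\|_*^2\\
&\ge\|u\|_*^2-\|v-u\|_*^2
-2\lambda\langle\bar\delta,\bar n\rangle_*-\lambda\|\bar n\|_*^2.
\end{align*}
Here $v-u=\bar b+\bar\delta$. The triangle and Cauchy--Schwarz inequalities, with~\eqref{eq:proj} and~\eqref{eq:noise}, now give
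\[
\|u\|_*^2\le\frac{2\Delta}{\eta T}+\frac{\lambda\sigma^2}{N}
+\bigl(\|b\|_*+\|\delta\|_*\bigr)^2
+\frac{2\lambda\sigma}{\sqrt N}\|\delta\|_*.
\]
Substituting~\eqref{eq:drift} gives~\eqref{eq:general}, and then substituting~\eqref{eq:reuse} gives~\eqref{eq:main}. \qed

\end{document}
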